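\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Non-overshooting joint-by-joint sliding mode control of fully actuated systems with coupled inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether the non-overshooting sliding mode control of Ruderman and Efimov can be applied joint by joint, like a proportional-derivative (PD) control, to a fully actuated mechanical system. For a time-invariant plant whose inertia matrix at the reference is not diagonal, this law overshoots from some arbitrarily small initial states. So does every member of a class of quasi-continuous laws with finite gain at the reference. For small motions from rest, the possibility of avoiding overshoot in this class is decided, apart from a borderline case, by generalized diagonal dominance of the inverse inertia matrix. This property always holds for two joints and fails for a three-link arm. We then remove the obstruction by means of a gain that tends to infinity at the reference. The resulting feedback is static, decentralized and model-free, and it has one design parameter. Suppose that the plant obeys the usual bounds for revolute manipulators, that the parameter exceeds an explicit threshold, and that no joint starts at its reference with nonzero velocity. Then the solution is unique, every joint converges in finite time without overshooting, and the control signal is bounded.
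\end{abstract}

\section{Introduction}

A feedback law for a single axis is most useful when it can be copied to every axis of a machine. The PD regulator has this property. With gravity compensation, independent PD loops stabilize a rigid manipulator whatever the inertial coupling between its joints \cite{takegaki}, and nonlinear PD-like laws do so in finite time \cite{hong}. Stability, however, does not keep a joint from passing its reference. Non-overshooting designs exist for known linear multivariable plants \cite{schmid}, and for single-input strict-feedback systems and integrator chains \cite{krstic,polyakov}. Prescribed performance control restricts the transients of an uncertain manipulator without a model \cite{karayiannidis}, but it uses time-varying envelopes that must contain the initial error.

For a perturbed double integrator, Ruderman and Efimov \cite{source} proposed the static feedback
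\begin{equation}
u=-|y|^{-1}\bigl(\gamma y+|\dot y|\dot y\bigr)\label{eq:RE}
\end{equation}
as a nonlinear counterpart of PD control. It combines the damping of \cite{ruderman} with a sign term, in the manner of quasi-continuous sliding mode control \cite{levant}. For a sufficiently large $\gamma$, it gives finite-time convergence without overshooting from any state with $y\ne0$. The law was later regularized in \cite{regular} and modified in \cite{modified}. A related family of static laws, with conditions against overshooting, is studied in \cite{saetre}. These works treat one degree of freedom. Their results extend to several joints if the inertia matrix is known and canceled. Otherwise each joint is disturbed by the controls of the other joints, and raising all gains raises this disturbance in the same proportion.

The present work determines what inertial coupling does to \eqref{eq:RE}, and how the absence of overshooting can be restored. For time-invariant plants, any coupling at the reference produces overshoot from some initial states. If the inverse inertia matrix is strongly coupled, in a sense made precise below, this happens even from rest and for every tuning. Both statements also cover the law of \cite{modified} and the second-order law of \cite{levant}. If the coupling is weak in the same sense, a weighted version of \eqref{eq:RE} converges monotonically from all small states of rest. Our main result is that multiplying \eqref{eq:RE} by a suitable function of $|y|$, unbounded at zero, removes all restrictions on the coupling. Its tuning needs only the number of joints and upper bounds on the inertia, its rate of change and the forces. To the best of our knowledge, no earlier static, decentralized and model-free feedback is known to give global finite-time convergence of a manipulator without overshoot in any joint.

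Two ingredients have well-known precedents. A diverging gain that multiplies a vanishing error is the mechanism of prescribed-time control \cite{song}. There the gain is a given function of time, whereas here each joint has its own gain and its own unknown arrival time. Diagonal dominance is a classical sufficient condition for componentwise first-order sliding modes \cite{utkin,hsu}. Here it also appears as a necessary condition for the absence of overshooting.

Section \ref{sec:2} introduces the problem and the control law. Section \ref{sec:3} establishes stability, absence of overshooting, boundedness of the control and existence of solutions, which are collected in Theorem \ref{thm:main}. It ends with Theorems \ref{thm:no} and \ref{thm:rest} on finite gains. Section \ref{sec:4} applies the results to planar arms, and Section \ref{sec:5} gives a summary. An auxiliary system is analyzed in the Appendix.

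\section{Joint-by-joint nonlinear feedback control}\label{sec:2}

We first specify the plants and the control goal. We then present the feedback and the notion of solution, and close with an example of the effect that has to be prevented.

\subsection{Problem statement}

Consider the system
\begin{equation}
\dot y=v,\qquad M(t,y)\,\dot v=u+f(t,y,v),\qquad t\ge0,\label{eq:plant}
\end{equation}
where $y\in\mathbb R^n$ collects the joint errors, $u\in\mathbb R^n$ is the control, and $x=(y,v)$ is the measured state. The inertia matrix $M$ is symmetric and continuously differentiable. The force $f$ is measurable in $t$ and locally Lipschitz in $x$, uniformly on bounded time intervals. Both are unknown and satisfy
\begin{equation}
\underline m I\le M\le\overline m I,\qquad\|\dot M\|\le D\sqrt{1+|v|^2},\qquad|f|\le D\,(1+|v|^2),\label{eq:bounds}
\end{equation}
with positive constants $\underline m,\overline m,D$. Here $\dot M=\partial_tM+\sum_iv_i\partial_{y_i}M$, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the induced norm. These bounds hold for the tracking error of a rigid revolute manipulator when the reference has bounded velocity and acceleration. In that case $f$ may contain gravity, Coriolis forces, viscous friction and a bounded measurable disturbance.

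In analogy with \cite{source}, the initial states are taken in
\[
\mathbb X=\{x\in\mathbb R^{2n}:\ v_i=0\text{ for every }i\text{ with }y_i=0\}.
\]
A solution \emph{overshoots} if some $y_i$ changes sign or arrives at zero with nonzero velocity. In the latter case every continuation changes sign. The goal is a feedback $u_i=u_i(y_i,v_i)$ that brings every $x(0)\in\mathbb X$ to the origin in finite time, without overshooting and with a bounded control signal.

\subsection{Control law}

A change of the units of time and force gives $\gamma=1$ in \eqref{eq:RE}. With this normalization, we propose
\begin{equation}
u_i=-K(|y_i|)\,\frac{y_i+|v_i|v_i}{|y_i|}\qquad\text{for }y_i\ne0.\label{eq:ctrl}
\end{equation}
The gain $K\in C^1(0,\infty)$ is always assumed to satisfy, for some $k>0$,
\begin{equation}
K(r)\ge k\max\{1,r\},\qquad-\tfrac12K(r)\le rK'(r)\le K(r).\label{eq:K}
\end{equation}
The linear growth for large $r$ serves to dominate the quadratic forces in \eqref{eq:bounds}. Overshooting will be excluded by the further requirement
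\begin{equation}
K(r)\to\infty\quad\text{as }r\to0.\label{eq:inf}
\end{equation}
The choice $K(r)=k(r^{-1/2}+r)$ satisfies \eqref{eq:K} and \eqref{eq:inf}, and gives the one-parameter law
\begin{equation}
u_i=-k\bigl(1+|y_i|^{-3/2}\bigr)\bigl(y_i+|v_i|v_i\bigr).\label{eq:simple}
\end{equation}
Much slower growth at zero is also allowed, for instance $K(r)=k\bigl(2+r+\ln(1+1/r)\bigr)$.

The feedback \eqref{eq:ctrl} takes all real values in every neighborhood of $y_i=v_i=0$, so its convex embedding \cite{utkin} does not restrict $u_i$ there. Accordingly, a \emph{solution} is a locally absolutely continuous $x$ with $\dot y=v$, such that each component of $u=M\dot v-f$ obeys the feedback law for almost all $t$ with $y_i(t)\ne0$. While $y_i=0$, the signal $u_i$ is the equivalent control of the sliding mode. This definition does not force a joint to remain at zero.

If $y_i(t_0)=0\ne v_i(t_0)$, then \eqref{eq:ctrl} gives $|u_i|\ge c/|t-t_0|$ near $t_0$ with $c>0$, which is not integrable. Hence all solutions of \eqref{eq:plant}, \eqref{eq:ctrl} stay in $\mathbb X$. We will use two standard facts.
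\begin{itemize}
\item The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. In particular, $\dot v_i=0$ almost everywhere on $\{y_i=0\}$.
\item A continuous function that vanishes on a closed set, and is locally absolutely continuous with integrable derivative outside that set, is absolutely continuous.
\end{itemize}
Differential relations are understood almost everywhere.

\subsection{Exemplary}

Take $n=1$, $M=1$, a constant force $f=d>1$, and the original law \eqref{eq:RE} with $\gamma=1$. Substitution shows that
\[
y(t)=\begin{cases}-(d+1)(t-t_1)^2/2,&t\le t_1,\\ \phantom{-}(d-1)(t-t_1)^2/6,&t\ge t_1,\end{cases}
\]
is a solution. The singular damping stops the joint exactly at the reference, and the force then pulls it through. This force violates the gain condition of \cite{source}, so the theorems proved there are not affected. The example does show that the invariance of the origin under larger disturbances, mentioned in \cite{source}, cannot hold for all solutions. In a coupled plant, such a force is supplied by the other joints.

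For $y_i\ne0$, write $s_i=\sign(y_i)$, $K_i=K(|y_i|)$ and $w_i=s_iv_i/\sqrt{|y_i|}$. Then \eqref{eq:ctrl} reads
\begin{equation}
u_i=-K_is_i\bigl(1+|w_i|w_i\bigr),\qquad\text{so that}\qquad w_i^2\le1+|u_i|/K_i.\label{eq:uw}
\end{equation}
Under \eqref{eq:inf}, the restoring force near the reference exceeds any bounded pull. The difficulty is that $u_i$ stays bounded only if $1+|w_i|w_i$ vanishes as fast as $1/K_i$. This has to happen in all joints, although they act on one another and their gains diverge at unrelated rates.

\section{Analysis}\label{sec:3}

We begin with a strict Lyapunov function. Applied to a subsystem, it also shows that no joint can leave its reference. Next we bound the control, which allows the solution to be constructed. The last subsection treats laws with a finite gain at the reference.

\subsection{Analysis of stability}

Following a standard construction \cite{bacciotti}, we add a cross term to a power of the energy:
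\[
E=\frac1k\Bigl(\frac12v^\top Mv+\sum_i\int_0^{|y_i|}K(r)\,dr\Bigr),\qquad V=\frac23E^{3/2}+\frac1{4k}\,y^\top Mv.
\]

\begin{prop}\label{prop:V}
Let \eqref{eq:bounds} and \eqref{eq:K} hold with
\begin{equation}
k\ge\max\{\overline m,\;20\sqrt n\,D\}.\label{eq:cond}
\end{equation}
Then, along every solution of \eqref{eq:plant}, \eqref{eq:ctrl}, the function $V$ is locally absolutely continuous and
\begin{equation}
\tfrac12E^{3/2}\le V\le E^{3/2},\qquad\dot V\le-\tfrac1{60}V^{2/3}.\label{eq:dV}
\end{equation}
\end{prop}

\begin{proof}
With sums taken over the joints with $y_i\ne0$, put
\[
p=\frac1k\sum K_i|y_i|,\qquad\rho=\frac1k\sum K_i\frac{|v_i|^3}{|y_i|},\qquad\sigma=(p\rho)^{1/3}.
\]
Split $E=E_{\rm kin}+E_{\rm pot}$ into its two terms. By \eqref{eq:K}, $\sqrt r\,K(r)$ is nondecreasing and $K(r)/r$ is nonincreasing. Hence $p/2\le E_{\rm pot}\le2p$. Since $|y|\le E_{\rm pot}$ and $M\le kI$, the inequality of arithmetic and geometric means gives
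\[
\frac1k|y^\top Mv|\le E_{\rm pot}\sqrt{2E_{\rm kin}}\le(2E/3)^{3/2}\le\tfrac23E^{3/2}.
\]
This proves the first part of \eqref{eq:dV}.

If $v_i^2>2|y_i|$, then $K_i\le|u_i|$. Thus $K_i|v_i|\le K_i\sqrt{2|y_i|}+|u_i||v_i|$ is locally integrable in time, and $E$ and $V$ are locally absolutely continuous.

We need the estimates
\begin{equation}
|y|\le p,\quad|v|\le\sigma,\quad|v|^3\le\sqrt n\,\rho,\quad|y||v|^2\le n^{1/3}\sigma^2,\quad\frac1k\sum K_iv_i^2\le\sigma^2.\label{eq:est}
\end{equation}
The lower bound on $K$ gives $|y|\le p$, $|y|^2\le p$ and $\sum|v_i|^3\le\rho$. This yields the first and third estimates, and also the fourth because $|y|\le\min\{p,p^{1/2}\}\le p^{2/3}$. The second follows from $|v|^{3/2}\le k^{-1}\sum K_i|v_i|^{3/2}\le\sqrt{p\rho}$. For the last, H\"older's inequality gives the bound $\rho^{2/3}(k^{-1}\sum K_iy_i^2)^{1/3}\le\rho^{2/3}p^{2/3}$.

Using \eqref{eq:bounds}, \eqref{eq:cond} and \eqref{eq:est}, we obtain
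\begin{align*}
\dot E&=-\rho+\frac1k\Bigl(v^\top f+\frac12v^\top\dot Mv\Bigr)\le-\rho+\frac{3D}{2k}\bigl(|v|+|v|^3\bigr)\le-\frac{37}{40}\rho+\frac3{40}\sigma,\\
\frac1k\frac{d}{dt}\bigl(y^\top Mv\bigr)&\le|v|^2-p+\frac1k\sum K_iv_i^2+\frac{2D}k|y|\bigl(1+|v|^2\bigr)\le-\frac9{10}p+\frac{21}{10}\sigma^2.
\end{align*}
If $p=0$, then $x=0$. For $p>0$, the bounds $p/2\le E\le\sigma^2/2+2p$ and Young's inequality give
\[
\sqrt E\,\rho\ge\frac{\sigma^3}{\sqrt{2p}}\ge\frac34\sigma^2-\frac18p,\qquad\sqrt E\,\sigma\le\frac{E+\sigma^2}2\le\frac34\sigma^2+p.
\]
Therefore $\dot V\le-\frac9{80}\sigma^2-\frac{11}{320}p\le-\frac1{60}E\le-\frac1{60}V^{2/3}$.
\end{proof}

\begin{rem}\label{rem:local}
The proof uses $M$ and $f$ only as functions of time along the given solution. It uses the lower bound on $K(r)$ only for $r\le\sup_{i,t}|y_i(t)|$.
\end{rem}

\subsection{Absence of overshooting}

The next property does not require the tuning condition \eqref{eq:cond}. Index sets used as subscripts denote subvectors and submatrices.

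\begin{prop}\label{prop:lock}
Let \eqref{eq:bounds}, \eqref{eq:K} and \eqref{eq:inf} hold. If a solution of \eqref{eq:plant}, \eqref{eq:ctrl} has $y_i(t_0)=0$, then $y_i(t)=0$ for all $t\ge t_0$ in its domain. In particular, no solution overshoots.
\end{prop}

\begin{proof}
Let $S=\{j:y_j(t_0)=0\}$, and let $F$ be its complement. Then $v_S(t_0)=0$. Eliminating $\dot v_F$ from \eqref{eq:plant} gives
\begin{equation}
\tilde M\dot v_S=u_S+\tilde f,\label{eq:sub}
\end{equation}
where
\[
\tilde M=M_{SS}-M_{SF}(M_{FF})^{-1}M_{FS},\qquad\tilde f=f_S-M_{SF}(M_{FF})^{-1}(u_F+f_F).
\]
Here $0<\tilde M\le\overline mI$, and $u_F$ is continuous near $t_0$. On a short interval $[t_0,t_0+\tau]$, both $|\tilde f|$ and $\|d\tilde M/dt\|$ are therefore bounded by a constant $\tilde D$. This constant depends only on the constants in \eqref{eq:bounds} and on upper bounds for $|x(t_0)|$ and $|u_F(t_0)|$.

Put $\tilde k=\max\{\overline m,20\sqrt n\,\tilde D\}$. Since
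\begin{equation}
\lim_{r\to0}K(r)>\tilde k,\label{eq:ktilde}
\end{equation}
there is $r_0\in(0,1]$ with $K\ge\tilde k$ on $(0,r_0]$. Decrease $\tau$ so that $|y_S|\le r_0$ on the interval. By Remark \ref{rem:local}, Proposition \ref{prop:V} applies to \eqref{eq:sub} with $\tilde k$ in place of $k$. The corresponding Lyapunov function vanishes at $t_0$, and hence $y_S=0$ on $[t_0,t_0+\tau]$. The same argument applies at every later zero of $y_i$, so the interval on which $y_i$ vanishes cannot end inside the domain.
\end{proof}

\subsection{Control boundedness}

A \emph{stage} of a solution is an interval $[t_0,t_1)$ on which $y_S=0$ for a fixed set $S$, while $y_i\ne0$ for all $i$ in the nonempty complement $F$. During a stage,
\begin{equation}
\dot y_F=v_F,\qquad M_{FF}\dot v_F=u_F+f_F,\label{eq:stage}
\end{equation}
and $u_S=M_{SF}\dot v_F-f_S$. For one joint, the control is bounded in \cite{source} through a scalar equation for $v^2/|y|$. With several joints this equation becomes a coupled system with unrelated rates, which is treated in the Appendix.

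\begin{prop}\label{prop:u}
Let \eqref{eq:bounds}, \eqref{eq:K} and \eqref{eq:inf} hold, and let $B,T>0$. There is a constant $C$ such that, on every stage with $|x|\le B$ and $t_1-t_0\le T$,
\[
|u(t)|\le C\bigl(1+|u_F(t_0)|\bigr).
\]
\end{prop}

\begin{proof}
For $i\in F$, differentiating \eqref{eq:ctrl} gives
\[
\dot u_i=-\lambda_i\Bigl(\dot v_i-\frac{s_iw_i^2}2-\frac{\chi_iu_i}{2K_i}\Bigr),\qquad\lambda_i=\frac{2K_i|v_i|}{|y_i|},\qquad\chi_i=\sign(y_iv_i)\frac{|y_i|K'(|y_i|)}{K_i}.
\]
Here $\lambda_i\ge0$ and $|\chi_i|\le1$. Put $A=(M_{FF})^{-1}$. By \eqref{eq:uw} and \eqref{eq:stage},
\[
\dot u_i=-\lambda_i\bigl((Au_F)_i+b_i\bigr),\qquad|b_i|\le\frac{D(1+B^2)}{\underline m}+\frac12+\frac{|u_i|}{K_i}.
\]
The eigenvalues of $A$ lie between $a_1=1/\overline m$ and $a_2=1/\underline m$. Also $\dot A=-A\dot M_{FF}A\le2LA$ with $2L=D\sqrt{1+B^2}/\underline m$.

Let $\eta$ be the constant of Lemma \ref{lem:aux} for dimension $n$, which is valid in smaller dimensions as well. By \eqref{eq:inf}, there is $r_1>0$ such that
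\begin{equation}
K(r)\ge2/\eta\qquad\text{for }0<r\le r_1.\label{eq:r1}
\end{equation}
If $|y_i|\le r_1$, then $|u_i|/K_i\le\eta|u_F|/2$. Otherwise $|u_i|/K_i\le1+B^2/r_1$. In both cases
\[
|b_i|\le\eta\max\{|u_F|,U\},\qquad U=\frac2\eta\Bigl(\frac{D(1+B^2)}{\underline m}+\frac32+\frac{B^2}{r_1}\Bigr).
\]
Lemma \ref{lem:aux} yields $|u_F(t)|\le\sqrt{2\overline m/\underline m}\,e^{LT}\max\{|u_F(t_0)|,U\}$. This bounds $\dot v_F$, and hence $u_S$.
\end{proof}

\subsection{Existence of solutions and finite-time convergence}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let \eqref{eq:bounds}, \eqref{eq:K}, \eqref{eq:inf} and \eqref{eq:cond} hold. For every $x(0)\in\mathbb X$, the system \eqref{eq:plant}, \eqref{eq:ctrl} has a unique solution on $[0,\infty)$, with the following properties.
\begin{enumerate}
\item $E(t)\le2E(0)$ for all $t\ge0$.
\item There are times $0\le T_i\le180\sqrt{E(0)}$ such that $y_i(t)y_i(0)>0$ for $0\le t<T_i$, and $y_i(t)=0$ for $t\ge T_i$.
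\item Each $u_i$ is continuous on $[0,T_i)$, and $u$ is essentially bounded on $[0,\infty)$. The bound is uniform over initial states for which $|x(0)|$ and the initial controls of the joints with $y_i(0)\ne0$ are bounded by a given number.
\end{enumerate}
\end{thm}

\begin{proof}
Put $T=180\sqrt{E(0)}$. By \eqref{eq:dV}, any solution satisfies $E(t)\le2^{2/3}E(0)$ on its domain and vanishes for $t\ge T$. Since $|y|\le E$ and $|v|^2\le2kE/\underline m$, it also satisfies $|x|\le B$, with $B$ determined by $E(0)$.

Let $S$ be the set of joints that are initially at zero. If its complement $F$ is nonempty, set $y_S=0$ and solve \eqref{eq:stage}. On the open set where $y_i\ne0$ for all $i\in F$, this equation is locally Lipschitz. It has a unique maximal solution on an interval $[0,t_1)$. This is a solution of the closed loop, so $t_1\le T$.

By Proposition \ref{prop:u}, $u$ is bounded on $[0,t_1)$. Thus $x$ is Lipschitz there and has a limit at $t_1$. By maximality, $y_i(t_1)=0$ for some $i\in F$. For each such joint, \eqref{eq:uw} gives $v_i^2\le|y_i|(1+|u_i|/k)\to0$. Hence $x(t_1)\in\mathbb X$, and the construction can be repeated with a larger set $S$. The origin is reached after at most $n$ stages, and we continue with $x=0$ and $u=-f$.

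The controls of the joints that have not yet arrived are continuous across the ends of the stages. At most $n$ applications of Proposition \ref{prop:u} therefore give the third property. By Proposition \ref{prop:lock}, any other solution satisfies \eqref{eq:stage} on the same stages, which proves uniqueness.
\end{proof}

\begin{rem}
If $T_i>0$, the boundedness of $u_i$ together with \eqref{eq:inf} and \eqref{eq:uw} gives $w_i\to-1$ as $t\to T_i$. Thus $|y_i(t)|\sim(T_i-t)^2/4$. The terminal motion does not depend on the inertia or the forces.
\end{rem}

On a compact set of initial states with nonzero errors, the infinite gain can be replaced by a large finite one.

\begin{prop}\label{prop:mu}
Under the assumptions of Theorem \ref{thm:main}, let $\mathcal C$ be a compact set of states with all $y_i\ne0$. For every sufficiently small $\mu>0$, the conclusions of the theorem hold for $x(0)\in\mathcal C$ when $K(r)$ is replaced by $K(r+\mu)$. The bound on $u$ is independent of $\mu$.
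\end{prop}

\begin{proof}
The shifted gain satisfies \eqref{eq:K} with the same $k$. The values $E(0)$ and $|u(0)|$ are bounded uniformly in $x(0)\in\mathcal C$ and $\mu\le1$. Condition \eqref{eq:inf} was used only in \eqref{eq:ktilde} and \eqref{eq:r1}. For $\mu\le r_1/2$, the latter holds with $r_1/2$ in place of $r_1$. The construction above therefore gives a solution whose state and control bounds are independent of $\mu$.

Along these solutions, $\tilde k$ can be chosen independently of $t_0$, $x(0)$ and $\mu$. Take $\mu$ so small that $K(\mu)>\tilde k$. If another solution agrees with the constructed one up to $t_0$, the proof of Proposition \ref{prop:lock} and uniqueness for \eqref{eq:stage} extend the agreement beyond $t_0$. Hence the two coincide.
\end{proof}

\subsection{Laws with finite gain}

In this subsection $M=M(y)$ and $f=f(x)$ do not depend on time. Put $A(y)=M(y)^{-1}$, and let $H(y)$ be its comparison matrix:
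\[
H_{ii}=A_{ii},\qquad H_{ij}=-|A_{ij}|\quad(i\ne j).
\]
Positive definiteness of $H$ is known as generalized strict diagonal dominance of $A$. We consider all laws of the form
\begin{equation}
u_i=-G_i(|y_i|)\,s_i\,\varphi_i(w_i)\qquad\text{for }y_i\ne0.\label{eq:class}
\end{equation}
Each $\varphi_i:\mathbb R\to\mathbb R$ is locally Lipschitz and nondecreasing, with $\varphi_i(0)>0$. Each $G_i$ is positive, continuous on $[0,\infty)$ and locally Lipschitz on $(0,\infty)$, with $G_i(0)=1$. Different joints may use different laws. With $G_i\equiv1$, the class contains all positive multiples of
\begin{itemize}
\item the law \eqref{eq:RE}, where $\varphi(w)=\gamma+|w|w$;
\item its modification \cite{modified}, where $\varphi(w)=\gamma-\min\{w,0\}^2$;
\item the second-order law of \cite{levant}, where $\varphi(w)=(w+\beta)/(|w|+\beta)$ with $\beta>0$.
\end{itemize}
It also contains \eqref{eq:ctrl} whenever $K$ has a finite limit at zero.

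For $y_i\ne0$ we have
\begin{equation}
\frac{d}{dt}\sqrt{|y_i|}=\frac{w_i}2,\qquad\sqrt{|y_i|}\,\dot w_i=s_i\dot v_i-\frac{w_i^2}2.\label{eq:w}
\end{equation}
These identities imply the following property, for any $\delta,w_0>0$.

\smallskip\noindent(P) \emph{If $v_i(0)=0$, and $s_i\dot v_i\le-\delta$ whenever $|w_i|\le w_0$, then $w_i\le0$ until $y_i$ vanishes. Moreover, $y_i$ cannot remain nonzero for longer than $\bigl(\sqrt{2/\delta}+2/w_0\bigr)\sqrt{|y_i(0)|}$.}

\smallskip\noindent Indeed, $w_i$ decreases in the band $|w_i|\le w_0$. While it is in the band, $|y_i(t)|\le|y_i(0)|-\delta t^2/2$. Afterwards $w_i\le-w_0$, and $\sqrt{|y_i|}$ decreases at a rate of at least $w_0/2$.

\begin{lem}\label{lem:over}
Suppose that, for some joint $i$ and some real numbers $\bar w_j$,
\begin{equation}
\sum_{j\ne i}\bigl|A_{ij}(0)\,\varphi_j(\bar w_j)\bigr|>A_{ii}(0)\,\varphi_i(0).\label{eq:pull}
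\end{equation}
Then there are arbitrarily small initial states, with all errors nonzero, $v_i=0$, and $w_j=\bar w_j$ for $j\ne i$, from which a solution of \eqref{eq:plant}, \eqref{eq:class} overshoots.
\end{lem}

\begin{proof}
The laws \eqref{eq:class} are odd. Replacing $x$ by $-x$ if necessary, we may assume $(A(0)f(0))_i\le0$. Choose signs $s_j$ with $A_{ij}(0)s_j\varphi_j(\bar w_j)\ge0$. For $r>0$, let $x^r$ be the state with $y_i=v_i=0$, and with $y_j=s_jr$, $v_j=s_j\bar w_j\sqrt r$ for $j\ne i$. Joint $i$ obeys
\[
\dot v_i=-g-s_i\alpha\,\varphi_i(w_i),\qquad\alpha=A_{ii}G_i(|y_i|),\qquad g=-\sum_{j\ne i}A_{ij}u_j-(Af)_i.
\]
Both $\alpha$ and $g$ are continuous functions of $x$ near $x^r$. By \eqref{eq:pull}, $g(x^r)>\alpha(x^r)\varphi_i(0)$ for all small $r$. Fix such an $r$. There are a closed ball $\mathcal B$ about $x^r$, on which $y_j\ne0$ for $j\ne i$, and numbers $\delta,w_0>0$ such that
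\[
w_0^2<2\delta,\qquad\varphi_i(-w_0)\ge0,\qquad g-\alpha\,\varphi_i(w_0)\ge\delta\ \text{ on }\mathcal B.
\]

\emph{Arrival.} Start from $x^r$ with $y_i$ replaced by a small $\varepsilon>0$. Let $[0,t_1)$ be the maximal interval on which the solution stays in the interior of $\mathcal B$ with $y_i>0$. For $|w_i|\le w_0$ we have $\dot v_i\le-g\le-\delta$. By (P), $w_i\le0$ and $t_1=O(\sqrt\varepsilon)$.

It follows that $u_i\ge-G_i\varphi_i(0)$. Also, $v_i\le0$ gives $\int_0^tA_{ii}u_i\le\int_0^tg$. Together these imply $\int_0^{t_1}|u_i|=O(\sqrt\varepsilon)$. The other controls are bounded on $\mathcal B$, so the total variation of $x$ is $O(\sqrt\varepsilon)$. For small $\varepsilon$, the limit $x(t_1)$ lies in the interior of $\mathcal B$, and hence $y_i(t_1)=0$. If $v_i(t_1)\ne0$, the solution overshoots.

\emph{Departure.} Suppose $v_i(t_1)=0$. Restart at time $t_1$ from $x(t_1)$, with $y_i$ replaced by $-\nu$ for a small $\nu>0$. Now $s_i\dot v_i=g-\alpha\varphi_i(w_i)$. This quantity is at least $\delta$ for $w_i\le w_0$, and at most $g_1=\max_{\mathcal B}g$ for $w_i\ge0$. By \eqref{eq:w}, $w_i$ increases in the band $|w_i|\le w_0$ and stays in $[0,\sqrt{2g_1}]$. Thus $\dot x$ is bounded uniformly in $\nu$, and the solution stays in $\mathcal B$ for a time $\tau>0$ independent of $\nu$. On this interval
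\[
\sqrt{|y_i(t)|}\ge w_0(t-t_1)/2,
\]
because $|y_i|\ge\delta(t-t_1)^2/2$ until $w_i$ reaches $w_0$, and $w_i\ge w_0$ afterwards.

By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly as $\nu\to0$. The limit is Lipschitz, starts at $x(t_1)$, and has $y_i<0$ on $(t_1,t_1+\tau]$. It solves the closed-loop equation there, since the right-hand side is continuous where all errors are nonzero. It therefore continues the first part with a change of sign.
\end{proof}

\begin{rem}
The constructed solution has a vanishing error at one instant only, so it does not depend on how the law is defined at $y_i=0$. If $|u_i|\le\varphi_i(0)$ is imposed there, as in \cite{source}, the overshoot is forced. In that case $\dot v_i\le-\delta$ in $\mathcal B$ whenever $y_i\ge0$ and $v_i\ge0$, so the joint cannot remain in $y_i\ge0$ after $t_1$.
\end{rem}

\begin{thm}\label{thm:no}
Let the plant \eqref{eq:plant} be time-invariant, and apply any law of the form \eqref{eq:class}.
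\begin{enumerate}
\item If $M(0)$ is not diagonal, there are arbitrarily small states in $\mathbb X$ from which a solution overshoots.
\item If $H(0)$ has a negative eigenvalue, these states can be chosen with $v=0$.
\end{enumerate}
\end{thm}

\begin{proof}
For the first part, choose $i\ne j$ with $A_{ij}(0)\ne0$. If $\varphi_j$ is unbounded, then \eqref{eq:pull} holds for a suitable $\bar w_j$. If $\varphi_j$ is bounded, fix a small $r>0$. Start with $y_j=\varepsilon$ and $v_j=-r$, and with the other joints at rest at distance $r$ from their references. The acceleration is bounded near this state, uniformly in $\varepsilon$. For small $\varepsilon$, joint $j$ therefore arrives at zero with nonzero velocity.

For the second part, let $\phi$ be the vector with entries $\varphi_i(0)>0$. If all entries of $H(0)\phi$ were nonnegative, the symmetric matrix $\diag(\phi)H(0)\diag(\phi)$ would be diagonally dominant, and hence positive semidefinite. So some entry is negative. This is \eqref{eq:pull} with all $\bar w_j=0$.
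\end{proof}

\begin{rem}
Let the plant be time-invariant with non-diagonal $M(0)$, and let $K$ satisfy \eqref{eq:K} and have a finite or infinite limit at zero. By Proposition \ref{prop:lock} and Theorem \ref{thm:no}, all solutions of \eqref{eq:plant}, \eqref{eq:ctrl} are free of overshoot if and only if this limit is infinite. In particular, one value of $\mu$ cannot serve for all compact sets in Proposition \ref{prop:mu}.
\end{rem}

The second part of Theorem \ref{thm:no} has a converse. It leaves undecided only the case of a singular positive semidefinite $H(0)$.

\begin{thm}\label{thm:rest}
Let the plant \eqref{eq:plant} be time-invariant, and let $H(0)$ be positive definite. Put $\kappa=\bigl(2+|A(0)f(0)|\bigr)H(0)^{-1}\mathbf 1$, where $\mathbf 1=(1,\dots,1)^\top$, and apply
\[
u_i=-\kappa_i|y_i|^{-1}\bigl(y_i+|v_i|v_i\bigr).
\]
From every sufficiently small state with $v=0$, there is a solution on $[0,\infty)$. Along every such solution, each $|y_i|$ is nonincreasing and vanishes in finite time, and $|u_i|\le\kappa_i$.
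\end{thm}

\begin{proof}
A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse \cite{berman}. Hence $\kappa_i>0$. By continuity,
\begin{equation}
(H\kappa)_i\ge1+|(Af)_i|\qquad\text{for all }i\label{eq:dom}
\end{equation}
on a box $\Omega=\{x:|y_i|<r_0,\ v_i^2<2r_0\text{ for all }i\}$. Consider a solution that starts at rest in $\Omega$, for as long as it stays there. It lies in $\mathbb X$ by the argument of Section \ref{sec:2}.

Let $N_i$ be the distance from $v_i$ to the segment with endpoints $0$ and $-\sign(y_i)\sqrt{2|y_i|}$, and put $e_i=\max\{|u_i|-\kappa_i,0\}$. The function $N_i$ is continuous and vanishes where $y_i=0$. Elsewhere $|\dot N_i|\le|\dot v_i|+|w_i|$, with $w_i^2\le1+|u_i|/\kappa_i$. So $N_i$ is locally absolutely continuous. We claim that, where $e_i>0$,
\[
\dot N_i\le-\sign(u_i)\,\dot v_i+1+\frac{e_i}{2\kappa_i}.
\]
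For $y_i\ne0$, each of the conditions $e_i=0$ and $N_i=0$ is equivalent to $-\sqrt2\le w_i\le0$. There are thus three cases.
\begin{itemize}
\item If $w_i>0$, then $N_i=s_iv_i$ and $\sign(u_i)=-s_i$. Hence $\dot N_i=-\sign(u_i)\dot v_i$.
\item If $w_i<-\sqrt2$, then $N_i=-s_iv_i-\sqrt{2|y_i|}$ and $\sign(u_i)=s_i$. The additional term in $\dot N_i$ is $|w_i|/\sqrt2\le w_i^2/2=1+e_i/(2\kappa_i)$.
\item Almost everywhere on $\{y_i=0\}$, we have $\dot N_i=\dot v_i=0$.
\end{itemize}
This proves the claim.

Where $e_i>0$, the relations $|u_i|=\kappa_i+e_i$ and $|u_j|\le\kappa_j+e_j$, together with \eqref{eq:dom}, give $-\sign(u_i)\dot v_i\le-1-(He)_i$. Consequently
\[
\dot N_i\le-(He)_i+\frac{e_i}{2\kappa_i}.
\]
This also holds where $e_i=0$, since there $N_i=0$ and $(He)_i\le0$. By the symmetry of $H$ and \eqref{eq:dom},
\[
\frac d{dt}\sum_i\kappa_iN_i\le-\sum_j\Bigl((H\kappa)_j-\frac12\Bigr)e_j\le-\frac12\sum_je_j.
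\]
All $N_i$ vanish initially, so $N_i=0$ throughout and $e_i=0$ almost everywhere. Hence $|y_i|$ is nonincreasing, $v_i^2\le2|y_i|$, and $|u_i|\le\kappa_i$. In particular, the solution stays in a compact subset of $\Omega$.

These bounds and \eqref{eq:dom} give $s_i\dot v_i\le-1+A_{ii}\kappa_iw_i^2$, so (P) yields finite-time convergence. Since the control is bounded, a solution is obtained stage by stage as in the proof of Theorem \ref{thm:main}.
\end{proof}

\section{Results for planar arms}\label{sec:4}

Consider a horizontal planar arm with massless links of unit length and a unit point mass at the tip of each link. Let $y$ be the relative joint angles, so that the reference $y=0$ is the stretched posture. If $J(y)$ is the Jacobian of the positions of the masses, then $M=J^\top J$ and $f=-J^\top\dot Jv$.

For two links,
\[
M(0)=\begin{pmatrix}5&2\\2&1\end{pmatrix},\qquad A(0)=H(0)=\begin{pmatrix}1&-2\\-2&5\end{pmatrix}.
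\]
Write $\phi_i=\varphi_i(0)$. By Lemma \ref{lem:over}, a law \eqref{eq:class} can avoid overshooting from all small states of rest only if $2\le\phi_1/\phi_2\le5/2$. In particular, two identical copies of \eqref{eq:RE} overshoot for every $\gamma>0$. Theorem \ref{thm:rest} shows that the weights $\kappa=(14,6)^\top$ succeed. Suitable weights exist for every time-invariant plant with two joints, since $H$ then has the same trace and determinant as $A$.

For three links,
\[
M(0)=\begin{pmatrix}14&8&3\\8&5&2\\3&2&1\end{pmatrix},\qquad A(0)=\begin{pmatrix}1&-2&1\\-2&5&-4\\1&-4&6\end{pmatrix},
\]
and $\mathbf 1^\top H(0)\mathbf 1=-2$. By Theorem \ref{thm:no}, every law \eqref{eq:class} overshoots from some arbitrarily small states of rest. This holds for all tunings and in the absence of any disturbance.

Theorem \ref{thm:main} does apply to this arm. The block of $J$ for mass $l$ and joint $i\le l$ has norm at most $l-i+1$, and its time derivative has norm at most $(l-i+1)\sqrt3\,|v|$. Thus $\|J\|\le\sqrt{20}$ and $\|\dot J\|\le\sqrt{60}\,|v|$. The bounds \eqref{eq:bounds} hold with $\overline m=20$ and $D=70$, even if a measurable disturbance of norm at most $70$ is added. The law \eqref{eq:simple} with $k=2500$ therefore brings the arm from every state in $\mathbb X$ to the reference in finite time, with bounded torques and no overshoot in any joint.

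\section{Summary}\label{sec:5}

The non-overshooting property of the law \eqref{eq:RE} does not survive its joint-by-joint use on a time-invariant plant with inertial coupling at the reference. The same is true of all finite-gain laws \eqref{eq:class}. For small motions from rest, the property can be recovered within this class if the comparison matrix of the inverse inertia is positive definite, and it cannot be recovered if this matrix has a negative eigenvalue.

A gain that diverges at the reference removes the obstruction. Under the plant bounds \eqref{eq:bounds} and the tuning condition \eqref{eq:cond}, the law \eqref{eq:simple} gives, from every state in $\mathbb X$, (i) a unique solution that converges in finite time, (ii) no overshoot in any joint, and (iii) a bounded control that is continuous in each joint until that joint arrives. The constants were not optimized. The analysis assumes exact continuous-time measurements and an ideal sliding mode at the reference. Sampling, measurement noise and actuator dynamics are not covered.

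\appendix

On an interval $[t_0,t_1)$, consider the system
\begin{equation}
\dot u_i=-\lambda_i(t)\bigl((A(t)u)_i+b_i(t)\bigr),\qquad i=1,\dots,n,\label{eq:aux}
\end{equation}
with arbitrary rates $\lambda_i\ge0$. The matrix $A$ is symmetric and locally absolutely continuous. It satisfies $a_1I\le A\le a_2I$ and $\dot A\le2LA$, where $a_1>0$ and $L\ge0$. The following bound does not depend on the rates. It is a continuous-time relative of Meshulam's theorem on the boundedness of successive projections onto finitely many affine subspaces \cite{meshulam}. The maximum with graded weights used in the proof is modeled on Graf's construction in scattering theory \cite{graf}.

\begin{lem}\label{lem:aux}
Put $\beta=a_1/(8a_2)$ and $\eta=\frac14a_1\beta^{(n-1)/2}$. Let $u$ be a locally absolutely continuous solution of \eqref{eq:aux}, and suppose that $|b_i|\le\eta\max\{|u|,U\}$ for all $i$ and some $U>0$. Then
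\[
|u(t)|\le\sqrt{2a_2/a_1}\;e^{L(t-t_0)}\max\{|u(t_0)|,U\}.
\]
\end{lem}

\begin{proof}
For $S\subseteq\{1,\dots,n\}$, let $\xi^S$ minimize $\xi^\top A\xi$ subject to $\xi_i=u_i$ for $i\notin S$, and let $Q_S$ be the minimum. Then $(A\xi^S)_i=0$ for $i\in S$, and $\xi^\emptyset=u$. For $S\subseteq S'$, the vector $\xi^S-\xi^{S'}$ is supported in $S'$, so
\begin{equation}
(\xi^S-\xi^{S'})^\top A\,(\xi^S-\xi^{S'})=Q_S-Q_{S'}.\label{eq:pyth}
\end{equation}
Set $\epsilon_0=0$ and $\epsilon_j=\beta^{n-j}/2$ for $1\le j\le n$. Consider the Lyapunov function
\[
W=\max_S\frac{Q_S}{1-\epsilon_{|S|}},\qquad a_1|u|^2\le W\le2a_2|u|^2.
\]
It is locally absolutely continuous. Almost everywhere, its derivative equals that of any term attaining the maximum.

Take such an instant with $W\ge a_1U^2$, and let $S$ attain the maximum. Then $j=|S|<n$, because $Q_S>0$. Put
\[
g=A\xi^S,\qquad c=\sqrt{a_1\epsilon_{j+1}W/8}.
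\]
Since $Q_\emptyset-Q_S\le\epsilon_jW$ and $\epsilon_j\le\beta\epsilon_{j+1}$, the identity \eqref{eq:pyth} gives
\[
|Au-g|\le\sqrt{a_2\epsilon_jW}\le c.
\]
Moreover, $|b_i|\le\eta\sqrt{W/a_1}=\sqrt{a_1\epsilon_1W/8}\le c$.

For $i\notin S$, put $h=\xi^S-\xi^{S\cup\{i\}}$. By \eqref{eq:pyth} and the definition of $W$,
\[
h^\top Ah\ge(\epsilon_{j+1}-\epsilon_j)W\ge\epsilon_{j+1}W/2.
\]
On the other hand, $h^\top Ah=h^\top g=h_ig_i\le|g_i|\sqrt{h^\top Ah/a_1}$. Hence $|g_i|\ge2c$. Thus $(Au)_i+b_i$ differs from $g_i$ by at most $|g_i|$, and $g_i\dot u_i\le0$ whatever the value of $\lambda_i$. It follows that
\[
\dot Q_S=2\sum_{i\notin S}g_i\dot u_i+(\xi^S)^\top\dot A\,\xi^S\le2LQ_S.
\]
So $\dot W\le2LW$ almost everywhere on $\{W\ge a_1U^2\}$. Therefore $W(t)\le e^{2L(t-t_0)}\max\{W(t_0),a_1U^2\}$, which gives the claim.
\end{proof}

\end{document}
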